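# How fast can a latent mixing measure be learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for the mixing measure of an infinite mixture model are usually derived for one likelihood family at a time. This paper determines what is possible when the family is allowed to vary. Call a family indexed by $[0,1]^d$ regular if its Hellinger distances are Lipschitz in the parameter. Some regular family attains the rate $\varepsilon_n$ in the $W_1$ metric if and only if $\sum n^{-2}\varepsilon_n^{-(d+2)}<\infty$. Some regular family satisfies the inverse bound $W_1\lesssim h\log^\gamma(e/h)$ if and only if $\gamma>1$. Normal errors with observed random variances are extremal. When the score has $q$ bounded moments, the exponent $d+2$ becomes $d+\min(q,d+2)$. We also treat abstract parameter spaces and Dirichlet process posteriors, and exhibit two families with the same composite transportation distance but different rates.

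## 1. Introduction

In a mixture model, a probability measure $G$ on a parameter space $(\Theta,\rho)$ is seen only through a sample from the density $p_G(x)=\int f(x|\theta)\,dG(\theta)$. How well $G$ can be recovered depends on the likelihood family $f$. Nguyen [16] studied this dependence through the Wasserstein distances $W_r$. He began by showing that any $f$-divergence $\rho_\phi$ between mixtures is at most the corresponding *composite transportation distance*:

$$\rho_\phi(p_G,p_{G'})\le\inf_Q\int\rho_\phi\big(f(\cdot|\theta),f(\cdot|\theta')\big)\,dQ(\theta,\theta'),\tag{1}$$

where $Q$ ranges over the couplings of $G$ and $G'$. He measured the reverse direction by a function called the *Hellinger information*. His posterior rates have the form $M_n\varepsilon_n$. For Dirichlet process mixtures in $\mathbb R^d$, the factor $\varepsilon_n\asymp(\log n/n)^{1/(d+2)}$ reflects the size of $\Theta$, and $M_n$ is determined by the Hellinger information.

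This paper asks how small $M_n$ can be. Inequality (1) says that a family which varies smoothly with $\theta$ must hide part of $G$. How much must it hide, and which families hide the least?

The existing theory concerns given families. Minimax Wasserstein rates for convolution models were obtained for supersmooth errors in [4] and for ordinary smooth errors in [3, 18]. Sharper inverse bounds and posterior rates appear in [10, 15, 18]; see [17] for a survey. Heinrich and Kahn [13] found the minimax rates for finite mixtures. Delaigle and Meister [5] and Soloff, Guntuboyina and Sen [19] studied deconvolution with heteroscedastic errors. Optimization over the observation channel is familiar under privacy and communication constraints [1, 8], and we borrow from that literature the idea of bounding a sum of chi-square divergences in Assouad's lemma. To our knowledge, the problem has not been considered under the ordinary regularity condition of parametric statistics, and the set of rates that one fixed family can attain has not been characterized.

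We give such characterizations, in the form of integral and series tests. The tests arise because a family has a finite amount of information, which it must divide among all the scales at which $G$ is to be resolved.

Section 2 describes the attainable Hellinger information. A regular family can come within a factor $\log^\gamma$ of a linear inverse bound exactly when $\gamma>1$, in every dimension. Section 3 describes the attainable rates. For regular families, $((\log n)^\lambda/n)^{1/(d+2)}$ is attainable exactly when $\lambda>1$. Nguyen's sequence $\varepsilon_n$ is therefore the borderline case, and it just fails. The exponent for noiseless observations is $1/d$ when $d\ge3$ (see [9]), so regularity costs two dimensions. Section 4 contains two applications, and Section 5 the remaining proofs.

**Notation.** A likelihood family is a jointly measurable collection of densities $f_\theta=f(\cdot|\theta)$ on an arbitrary $\sigma$-finite space $(\mathcal X,\mu)$. Mixing measures are arbitrary Borel probability measures on $\Theta$. We write $V$, $h$ and $K$ for the variational distance, Hellinger distance and Kullback–Leibler divergence, with $h^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2$. Then $V\le\sqrt2h$, $2h^2\le K$ and

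$$2h^2(p,p')\le\int\frac{(p-p')^2}{p+p'}\,d\mu\le4h^2(p,p').\tag{2}$$

The minimax risk from $n$ observations is $R_n(f;W_r)=\inf_{\hat G}\sup_G\mathbb E_GW_r(\hat G,G)$, and $R_n(f)=R_n(f;W_1)$. A tilde denotes the Fourier transform, $\tilde G(\omega)=\int e^{-i\langle\omega,\theta\rangle}dG$. Hamming distance is denoted by $H$. Constants $c,C>0$ may depend on the family and on fixed parameters, but not on $n$, the scale or the mixing measures. Except in Theorem 3 and Lemma 4, $\Theta=[0,1]^d$ with the Euclidean metric.

## 2. Hellinger information of regular likelihood families

### 2.1. Definitions and two basic families

**Definition 1.** For $1<q<\infty$, let $\mathcal F_q$ consist of the families for which, for some $C$ and all $\theta,\theta'$,

$$\int\big|f_\theta^{1/q}-f_{\theta'}^{1/q}\big|^q\,d\mu\le C\|\theta-\theta'\|^q.\tag{3}$$

Let $\mathcal F_\infty$ consist of those with $f_\theta\le e^{C\|\theta-\theta'\|}f_{\theta'}$. Members of $\mathcal F_2$ are called *regular*. Throughout,

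$$\kappa=\min(q,d+2).$$

The left side of (3) is an $f$-divergence. A smooth family lies in $\mathcal F_q$ if the $q$th moment of its score is bounded. In particular, bounded Fisher information implies regularity, which is the Hellinger condition of [16, Theorem 4] with exponent one. The condition defining $\mathcal F_\infty$ also appears as metric privacy [2].

The classes decrease in $q$. For $p<q<\infty$, this follows from Hölder's inequality and $|a^{1/p}-b^{1/p}|\le(q/p)|a^{1/q}-b^{1/q}|(a\vee b)^{1/p-1/q}$. For $q=\infty$, use $|a^{1/p}-b^{1/p}|\le|\log(a/b)|(a\vee b)^{1/p}$.

**Definition 2.** The Hellinger information of $f$ is

$$\Psi_f(t)=\inf\{h^2(p_G,p_{G'}):W_1(G,G')\ge t\},\qquad0<t\le1.$$

This is the function of [16, Definition 5], taken for $W_1$ and uniformly over the true measure. Shrinking a pair $G,G'$ toward its midpoint and applying (2) gives $\Psi_f(st)\le2s^2\Psi_f(t)$ for $s\le1$. Hence $\Psi_f(t)/t^2$ is nondecreasing up to a factor of 2, and $W_1\lesssim h$ is the strongest inverse bound one could hope for.

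Two families will turn out to be extremal.

**Example 1 (Normal family).** We observe $X=(\sigma,Y)$, where $\sigma>0$ has a known law and $Y|\sigma\sim N(\theta,\sigma^2I)$. This family belongs to $\mathcal F_q$ if $\mathbb E\sigma^{-q}<\infty$.

**Example 2 (Cosine family).** We observe $X=(l,\omega,Y)$. The level $l\ge0$ has probability $w_l$, the frequency $\omega$ is uniform on $\{\omega\in\mathbb Z^d:\|\omega\|\le2^l\}$, and $Y\in[0,2\pi)$ has density

$$\frac1{2\pi}\big(1+2^{-l-1}\cos(y-\langle\omega,\theta\rangle)\big).$$

The score has norm at most 1, so this family belongs to $\mathcal F_\infty$.

To analyze them, let $b$ be the density proportional to $\exp\{-1/(1-16\|z\|^2)\}$ on $\|z\|<1/4$. Let $Z_0,Z_1,\dots$ be independent with density $b$, and let $k_j$ be the density of $\sum_{i\ge j}2^{-i}Z_i$. Then $k=k_0$ is smooth, and $k_j=2^{jd}k(2^j\cdot)$ is supported in the ball of radius $2^{-j-1}$. The next lemma is a mollified form of the multiscale couplings in [6, 9].

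**Lemma 1.** *For $r\ge1$ and $J\ge0$,*

$$W_r^r(G,G')\le C\Big(2^{-Jr}+\sum_{j=0}^J2^{-jr}\|(G-G')*k_j\|_1\Big).$$

**Lemma 2.** *Let $(v_j)_{j\ge0}$ be positive and nondecreasing, with $v_{j+1}/v_j$ bounded. Let $f$ be a normal family with $P(\sigma\le2^{-j})\ge c/v_j$, or a cosine family with $w_j\ge c2^{j(d+2)}/v_j$. Then:*

*(a)* $\|(G-G')*k_j\|_1\le Cv_j^{1/2}h(p_G,p_{G'})$.

*(b)* $R_n(f;W_r)^r\le C\big(2^{-Jr}+\sum_{j\le J}2^{-jr}(2^{jd}v_j/n)^{1/2}\big)$ *for every $J$.*

*In addition, every normal family with $P(\sigma=2^{-j})=w_j>0$ for all $j\ge0$ satisfies:*

*(c)* $W_r^r(G,G')\le C\big(2^{-Jr}+h(p_G,p_{G'})(\sum_{j\le J}4^{-jr}/w_j)^{1/2}\big)$ *for every $J$.*

### 2.2. Attainable Hellinger information

We now measure the information that an arbitrary family carries at each scale. Fix a nonzero Lipschitz function $g$ on $[0,1]^d$ with $|g|\le1$ and $\int g=0$. Let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$. For $Q\in\mathcal D_j$, let $g_Q$ be $g$ carried to $Q$ by translation and dilation, and extended by zero. With $p_0(x)=\int f(x|\theta)\,d\theta$, put

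$$\Lambda_j=\sum_{Q\in\mathcal D_j}\lambda_Q,\qquad\lambda_Q=\int\frac{\big(\int f(x|\theta)g_Q(\theta)\,d\theta\big)^2}{p_0(x)}\,d\mu(x).$$

For $\tau\in\{\pm1\}^{\mathcal D_j}$, let $G_\tau$ have density $1+\frac12\sum_Q\tau_Qg_Q$. The function $\sum_Q\tau_Qg_Q\operatorname{dist}(\cdot,\partial Q)$ has a Lipschitz constant bounded independently of $j$. Integrating it against $G_\tau-G_{\tau'}$ gives

$$W_1(G_\tau,G_{\tau'})\ge c2^{-j(d+1)}H(\tau,\tau').\tag{4}$$

The following lemma shows that the scales compete for a finite total.

**Lemma 3.** *Let $f\in\mathcal F_q$, $1<q\le\infty$, and $g(\theta)=\cos2\pi\theta_1$. Then $\sum_j2^{j\kappa}\Lambda_j<\infty$.*

Say that $\psi$ is *attainable in* $\mathcal F_q$ if $\liminf_{t\to0}\Psi_f(t)/\psi(t)>0$ for some $f\in\mathcal F_q$.

**Theorem 1.** *Let $\psi:(0,1]\to(0,\infty)$, with $\psi(t)/t^2$ nondecreasing.*

*(a) $\psi$ is attainable in $\mathcal F_2$ if and only if $\int_0^1\psi(t)\,t^{-3}\log(1/t)\,dt<\infty$.*

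*(b) For $2<q\le\infty$, $\psi$ is attainable in $\mathcal F_q$ if and only if $\int_0^1\psi(t)\,t^{-\kappa-1}\,dt<\infty$.*

**Corollary 1.** *There is a regular family such that, with $h=h(p_G,p_{G'})$,*

$$W_1(G,G')\le Ch\log^\gamma(e/h)\qquad\text{for all }G,G',$$

*if and only if $\gamma>1$. The family can be chosen to satisfy $W_2^2(G,G')\le Ch$ as well.*

*Remark.* The last inequality is the bound of [16, Proposition 1(b)] for finite mixtures. Here its constant depends on neither the true measure nor the number of atoms.

The logarithm in Theorem 1(a) is not detected by Lemma 3. It comes from mixing measures on a Cantor set, where the transportation costs of different scales add up.

## 3. Convergence rates of mixing measures

We use the following form of Assouad's lemma. Here $\tau^i$ is $\tau$ with its $i$th sign reversed.

**Lemma 4.** *Let $G_\tau$, $\tau\in\{\pm1\}^m$, be mixing measures on a metric space. Suppose that $W_1(G_\tau,G_{\tau'})\ge\delta H(\tau,\tau')/m$ and*

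$$\frac1m\sum_{i=1}^m\max_\tau h^2(p_{G_\tau},p_{G_{\tau^i}})\le\frac1{8n}.$$

*Then $R_n(f)\ge\delta/8$. Moreover, for any possibly randomized estimator, there is a $\tau$ under which $W_1(\hat G,G_\tau)\ge\delta/16$ with probability at least $1/8$.*

The measures of Section 2.2 satisfy $p_{G_\tau}\ge p_0/2$. By (2), reversing the sign of $Q$ gives a squared Hellinger distance of at most $\lambda_Q/2$. Together with (4), this shows that for every family,

$$R_n(f)\ge c_02^{-j}\qquad\text{whenever }4n\Lambda_j\le2^{jd},\tag{5}$$

where $c_0>0$ depends only on $g$.

**Theorem 2.** *Let $1<q\le\infty$ and $1\le r<(d+\kappa)/2$. Let $(\varepsilon_n)$ be a nonincreasing sequence in $(0,1]$. There is a family $f\in\mathcal F_q$ with $R_n(f;W_r)=O(\varepsilon_n)$ if and only if*

$$\sum_{n\ge1}\frac1{n^2\varepsilon_n^{\,d+\kappa}}<\infty.\tag{6}$$

*The family can be taken to be normal if $q\le d+2$, and cosine if $q>d+2$. Condition (6) is necessary for every $r\ge1$.*

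*Remark.* (i) The case $r=1$ is always covered. There is a transition at $q=d+2$. Below it, the best rates are obtained from rare but very accurate observations. Above it, they are obtained from many weakly informative observations, and further moment conditions cost nothing.

(ii) For $q\le d+2$, the families in Theorems 1 and 2 can also be taken to be convolution kernels $f(x-\theta)$ on $\mathbb R^d$. This is shown in Section 5.3.

(iii) If $r>(d+\kappa)/2$, Lemma 2(b) with $v_j=2^{j\kappa}(j+1)^2$ gives the rate $n^{-1/(2r)}$. No family does better, even for the weights of two known atoms. If $r=(d+\kappa)/2$, the same choice attains this rate up to a power of $\log n$. We do not determine the best power in that case.

The next theorem extends the case $q=2$ to abstract parameter spaces, up to logarithmic factors. Let $D(\varepsilon)$ be the largest number of points of $\Theta$ with mutual distances at least $\varepsilon$.

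**Theorem 3.** *Let $(\Theta,\rho)$ be a compact metric space of diameter at most 1.*

*(a) If $h(f_\theta,f_{\theta'})\le\rho(\theta,\theta')$ for all $\theta,\theta'$, then whenever $D(\varepsilon)\ge2$,*

$$R_n(f)\ge\tfrac1{32}\min\big\{\varepsilon,\sqrt{D(\varepsilon)/(8n)}\big\}.$$

*(b) There is a family satisfying the hypothesis of (a) such that, for all $n$ and $0<\varepsilon\le1/2$,*

$$R_n(f)\le C\Big(\varepsilon+\log^{3/2}(1/\varepsilon)\,\log(eD(\varepsilon))\sqrt{D(\varepsilon)/n}\Big),$$

*where $C$ is an absolute constant.*

*Remark.* One may take $\rho$ to be the Hellinger distance of the family itself, so that the hypothesis of (a) is automatic. The loss is then a composite transportation distance. Accuracy of order $\varepsilon$ requires on the order of $D(\varepsilon)/\varepsilon^2$ observations, whatever the family.

## 4. Examples

### 4.1. Families with the same composite transportation distance

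The composite Hellinger distance depends on a family only through the numbers $h(f_\theta,f_{\theta'})$. For a large class of such distances we can identify the best family. Bounds that depend only on the affinities $\int\sqrt{f_\theta f_{\theta'}}$ have a parallel in the quantum limits for imaging studied by Tsang [20].

**Theorem 4.** *Let $f^*$ be a normal family with $P(\sigma\le s)\asymp s^\alpha$ for $0<s\le1$, where $\alpha>0$ and $d+\alpha>2$. Then $R_n(f^*)\le Cn^{-1/(d+\alpha)}$. Every family $f$ with the same pairwise Hellinger distances as $f^*$ has $R_n(f)\ge cn^{-1/(d+\alpha)}$.*

*Proof.* The upper bound is Lemma 2(b) with $v_j=2^{j\alpha}$ and $2^{J(d+\alpha)}\asymp n$.

For the lower bound, fix an integer $m>\alpha/2$. Take $g$ orthogonal to all polynomials of degree at most $2m$, for instance a Legendre polynomial in $\theta_1$. Let $u_x=\sqrt{f(x|\cdot)}$, and let $P$ be the projection in $L_2(Q)$ onto polynomials of degree less than $m$. Then

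$$\Big|\int u_x^2g_Q\Big|=\Big|\int\big(u_x^2-(Pu_x)^2\big)g_Q\Big|\le2\|u_x-Pu_x\|_{L_2(Q)}\sqrt{p_0(x)}.$$

If $(e_i)$ is an orthonormal basis of the range of $P$, it follows that

$$\frac{\lambda_Q}4\le\int\|u_x-Pu_x\|^2_{L_2(Q)}\,d\mu=|Q|-\sum_i\iint_{Q^2}e_i(\theta)e_i(\theta')\big(1-h^2(f_\theta,f_{\theta'})\big)\,d\theta\,d\theta'.$$

The right side is the same for $f$ and $f^*$, so we estimate it for $f^*$. Given $\sigma$, the derivatives of order $m$ of the square root of the normal density have $L_2$ norm at most $C\sigma^{-m}$. Comparing $Pu_x$ with a Taylor polynomial, or with zero, gives

$$\lambda_Q\le C|Q|\,\mathbb E\min\{1,(2^j\sigma)^{-2m}\}\le C|Q|2^{-j\alpha}.$$

Hence $\Lambda_j\le C2^{-j\alpha}$, and (5) completes the proof. ∎

**Example 3.** Let $d=1$ and $t=|\theta-\theta'|$. The Laplace family $f(x|\theta)=\frac12e^{-|x-\theta|}$ has

$$1-h^2(f_\theta,f_{\theta'})=(1+t/2)e^{-t/2}=\mathbb E\,e^{-t^2/(8\sigma^2)},\qquad\sigma^2\sim\chi^2_3.$$

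It therefore has exactly the same composite Hellinger distance as the normal family with $\sigma^2\sim\chi_3^2$. By Theorem 4, the latter has minimax rate $n^{-1/4}$.

The Laplace family cannot beat $n^{-1/5}$, in agreement with [3]. To check this on $[0,1]$, take $g$ orthogonal to affine functions. Then $|\int f(x|\theta)g_Q\,d\theta|$ is at most $C4^{-j}$ for $x\in Q$, and at most $C8^{-j}p_0(x)$ otherwise. Thus $\Lambda_j\le C16^{-j}$, and (5) applies. The composite distance alone does not determine the rate.

### 4.2. Dirichlet process mixtures

Let $\varepsilon_n=(\log n/n)^{1/(d+2)}$. Say that a posterior *contracts uniformly at rate* $\beta_n$ if

$$\sup_{G_0}\mathbb E_{G_0}\Pi\big(W_1(G_0,G)\ge\beta_n\mid X_1,\dots,X_n\big)\to0.$$

**Theorem 5.** *(a) Let $f$ be the regular normal family with $P(\sigma=2^{-j})\propto4^{-j}(j+1)^{-\lambda}$, $j\ge0$, where $\lambda>1$. Let $\Pi$ be a Dirichlet process whose base measure has a density bounded away from zero on $[0,1]^d$. The posterior contracts uniformly at rate $(\log n)^\gamma\varepsilon_n$ for every $\gamma>(\lambda+1)/2$.*

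*(b) For no regular family and no sequence of priors does the posterior contract uniformly at a constant multiple of $\varepsilon_n$.*

*Proof.* (a) By (1), $2h^2(p_G,p_{G'})\le K(p_G,p_{G'})\le CW_2^2(G,G')$. Lemmas 4(b) and 5 of [16] give two bounds for small $\varepsilon$. The logarithm of the $\varepsilon$-covering number of the mixing measures under $W_2$ is at most $C\varepsilon^{-d}\log(1/\varepsilon)$, and so is $-\log\Pi(W_2(G_0,G)\le\varepsilon)$, uniformly in $G_0$. Both bounds pass from discrete to general measures by approximation. At $\varepsilon=\varepsilon_n$ they are $O(n\varepsilon_n^2)$.

Let $M_n=\log\log n$. Given this entropy bound, [11, Theorem 7.1] supplies, for large $n$, a test of $p_{G_0}$ against $\{h(p_{G_0},p_G)>M_n\varepsilon_n\}$ with both error probabilities at most $\exp(-cM_n^2n\varepsilon_n^2)$.

Let $B=\{W_2(G_0,G)\le\varepsilon_n\}$ and $\bar p=\int_Bp_G^{\otimes n}\,d\Pi/\Pi(B)$. Convexity gives $K(p_{G_0}^{\otimes n},\bar p)\le Cn\varepsilon_n^2$, so $\mathbb E_{G_0}\log_+(p_{G_0}^{\otimes n}/\bar p)\le Cn\varepsilon_n^2+1$. By Markov's inequality, with probability at least $1-C/M_n$,

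$$\int\prod_{i=1}^n\frac{p_G}{p_{G_0}}(X_i)\,d\Pi(G)\ge\exp\{-(C+M_n)n\varepsilon_n^2\}.$$

Combining this with the test, the expected posterior mass of $\{h>M_n\varepsilon_n\}$ is at most

$$C/M_n+2\exp\{(C+M_n-cM_n^2)n\varepsilon_n^2\}\to0.$$

Finally, Lemma 2(c) with $J=\lceil\log_2n\rceil$ gives $W_1\le C(n^{-1}+h\,(\log n)^{(\lambda+1)/2})$.

(b) A draw from the posterior is a randomized estimator. If the posterior contracted uniformly at rate $M\varepsilon_n$, Lemma 4 would give (5) for all large $n$, with $M\varepsilon_n$ in place of $R_n(f)$ and a smaller $c_0$. The necessity of (6) is derived in Section 5.2 from (5) and Lemma 3 alone. We would obtain $\sum1/(n\log n)<\infty$, which is false. ∎

## 5. Proofs

The following construction is used repeatedly. Given a nonzero summable sequence $s_j\ge0$ and $0<\delta\le1$, put $a_j=\sum_is_i2^{-\delta|i-j|}$. Then

$$a_j\ge s_j,\qquad\sum_ja_j<\infty,\qquad2^{-\delta}\le a_{j+1}/a_j\le2^\delta.\tag{7}$$

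Set $v_j=2^{j\kappa}/a_j$. If $q\le d+2$, take the normal family with $P(\sigma=2^{-j})\propto1/v_j$. Otherwise take the cosine family with $w_j\propto a_j$. In either case the family lies in $\mathcal F_q$ and satisfies the hypotheses of Lemma 2. We call it the family *generated by* $(s_j)$ and $\delta$.

### 5.1. Proofs of the Hellinger information results

If $f\in\mathcal F_q$ with $q<\infty$, the difference quotients of $f^{1/q}$ in $\theta$ are bounded in the reflexive space $L_q(\mu\otimes d\theta)$. Taking weak limits shows that $f(x|\cdot)^{1/q}$ belongs to the Sobolev space $W^{1,q}$ for almost every $x$, and that

$$\iint\|\nabla_\theta f^{1/q}\|^q\,d\theta\,d\mu<\infty.\tag{8}$$

**Proof of Lemma 3.** Since the classes are nested, we may assume $q=\kappa\le d+2$. Let $u\ge0$ belong to $W^{1,q}$, with $\|u\|_q=1$. Put $A=1+\|\nabla u\|_q$ and $c_Q=\int u^qg_Q$. We claim that

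$$\sum_j2^{jq}\sum_{Q\in\mathcal D_j}c_Q^2\le CA^q.\tag{9}$$

The lemma follows by applying (9) to $u=(f(x|\cdot)/p_0(x))^{1/q}$, integrating against $p_0\,d\mu$ and using (8).

We need two facts. Integration by parts gives

$$c_Q=-\frac{2^{-j}}{2\pi}\int_Q\partial_1(u^q)\,\sin(2\pi2^j\theta_1)\,d\theta.\tag{10}$$

The Gagliardo–Nirenberg inequality on the cube gives

$$\|u\|_p^q\le CA^\beta\qquad\text{if }q\le p\le\infty\text{ and }\beta:=d(1-q/p)<q.\tag{11}$$

*Case $q<d+2$.* Let $m_Q=\int_Qu^q$, and ignore cubes with $m_Q=0$. We have $|c_Q|\le m_Q$ and $\sum_{\mathcal D_j}m_Q=1$. Hence the levels with $2^j\le A$ contribute at most $CA^q$ to (9).

For the other levels put $t_j=2^{-j}A<1$. By (10) and Hölder's inequality, $|c_Q|\le C2^{-j}\|\nabla u\|_{L_q(Q)}m_Q^{1-1/q}$. Therefore $\sum m_Q|c_Q/m_Q|^q\le Ct_j^q$. Using $|c_Q/m_Q|\le1$ if $q\le2$, and Jensen's inequality if $q>2$, we obtain

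$$\sum_{Q\in\mathcal D_j}m_Q|c_Q/m_Q|^2\le Ct_j^{q\wedge2}.$$

Since $q<d+2$, we can choose $p$ in (11) so that $(q-2)_+<\beta<q\wedge d$. Then $m_Q\le|Q|^{1-q/p}\|u\|_p^q\le Ct_j^\beta$. Consequently

$$2^{jq}\sum_{Q\in\mathcal D_j}c_Q^2\le CA^q\,t_j^{\beta+(q\wedge2)-q}.$$

The exponent is positive, so these terms sum to at most $CA^q$.

*Case $q=d+2$.* Now (11) gives $\|u\|_\infty^q\le CA^d$. Hence

$$\|\nabla(u^q)\|_2^2\le q^2\|u\|_\infty^q\int u^{q-2}\|\nabla u\|^2\le CA^{d+2}.$$

For $Q\in\mathcal D_j$, let $e_Q=2^{jd/2}\sin(2\pi2^j\theta_1)\mathbf 1_Q$. By (10), the left side of (9) equals $(2\pi)^{-2}\sum_Q\langle\partial_1(u^q),e_Q\rangle^2$, summed over all dyadic cubes. It remains to prove a Bessel inequality for the $e_Q$.

If $Q'\subset Q$ lies $i$ generations below $Q$, then $|\langle e_Q,e_{Q'}\rangle|\le C2^{-i-id/2}$, because $e_{Q'}$ has mean zero and $e_Q$ is Lipschitz on $Q'$. For fixed $i$ and real coefficients $y_Q$, Cauchy–Schwarz gives $\sum2^{-id/2}|y_Qy_{Q'}|\le\sum y_Q^2$, the first sum being over all such pairs. Summing over $i$ yields $\|\sum y_Qe_Q\|_2^2\le C\sum y_Q^2$. The Bessel inequality follows by duality. ∎

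**Proof of Theorem 1(b).** By (4), $W_1(G_\tau,G_{-\tau})\ge c2^{-j}$. By (2), the average of $h^2(p_{G_\tau},p_{G_{-\tau}})$ over $\tau$ is at most $\Lambda_j$. Thus $\Psi_f(c2^{-j})\le\Lambda_j$. Necessity follows from Lemma 3 and the monotonicity of $\Psi_f$.

Conversely, if the integral is finite, then $s_j=2^{j\kappa}\psi(2^{-j})$ is summable. Take the family generated by $(s_j)$ and some $\delta<\kappa-2$. The numbers $2^{-j}v_j^{1/2}$ grow geometrically, so Lemmas 1 and 2(a) give

$$W_1(G,G')\le C_12^{-J}\big(1+v_J^{1/2}h(p_G,p_{G'})\big).$$

For small $t$, choose $J$ with $2C_12^{-J}\le t<4C_12^{-J}$. Then $\Psi_f(t)\ge1/v_J$. Since $\psi(2^{-j})\le1/v_j$ and the ratios $v_{j+1}/v_j$ are bounded, $\psi(t)\le C/v_J$. ∎

**Proof of Theorem 1(a).** *Sufficiency.* Put $\bar\psi(t)=\psi(t)/t^2$. The integral condition and monotonicity imply that $s_m=4^m\bar\psi(2^{-2^m})$ is summable. Let $(a_m)$ satisfy (7) with $\delta=1$. Take the normal family with

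$$P(\sigma=2^{-j})=w_j\propto4^{-j}2^{-m}a_m\qquad\text{for }2^m\le j+1<2^{m+1}.$$

It is regular, since $\mathbb E\sigma^{-2}$ is a multiple of $\sum a_m$. For $2^{-2^{m+1}}<t\le2^{-2^m}$, let $J=2^{m+2}-2$. Then $2^{-J}<4t^2$ and

$$\sum_{j\le J}\frac{4^{-j}}{w_j}\le C\sum_{l\le m+1}\frac{4^l}{a_l}\le C\frac{4^m}{a_m}\le\frac C{\bar\psi(t)}.$$

Lemma 2(c) now gives $\Psi_f(t)\ge ct^2\bar\psi(t)$ for small $t$.

*Necessity.* By restricting the family to an edge of the cube, we may assume $d=1$.

*Step 1: a Cantor measure.* By (8), $\sqrt{f(x|\cdot)}$ has an absolutely continuous version $u_x$. Let

$$M_x(\theta)=\sup_{\theta'\ne\theta}\frac{|u_x(\theta')-u_x(\theta)|}{|\theta'-\theta|}.$$

This is bounded by the Hardy–Littlewood maximal function of $u_x'$, so $\iint M_x^2\,d\theta\,d\mu<\infty$.

Let $\xi=(\xi_1,\xi_2,\dots)$ be independent fair bits. Let $G_0$ be the law of $\theta(\xi)=s+\sum_j\xi_j4^{-j}$, where $s\in[0,1/2]$. The average of $G_0$ over $s$ has density at most 2. By Fubini's theorem we can therefore fix $s$ such that $u_x(\theta)^2=f(x|\theta)$ almost everywhere for $\mu\otimes G_0$, and $\iint M_x^2\,dG_0\,d\mu<\infty$.

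For a binary word $z$, let $[z]$ be the event that $\xi$ begins with $z$. Put $F_z(x)=\mathbb E[u_x(\theta(\xi))^2;[z]]$, so that $F_\emptyset=p_{G_0}$, and define

$$L_j=16^j\int\sum_{|z|=j-1}\frac{(F_{z1}-F_{z0})^2}{F_\emptyset}\,d\mu.$$

*Step 2: $\sum_jL_j<\infty$.* Fix $x$ with $F_\emptyset(x)>0$. Write $U=u_x(\theta(\xi))$ and $M=M_x(\theta(\xi))$. Let $U_j$ be the value of $U$ after the $j$th bit is flipped. For $|z|=j-1$, symmetry gives

$$|F_{z1}-F_{z0}|\le\mathbb E[(U^2-U_j^2)_+;[z]]\le2\,\mathbb E[U(U-U_j)_+;[z]].$$

Also $(U-U_j)_+\le\min(U,4^{-j}M)$. Let $z_j$ be the word formed by the first $j-1$ bits of $\xi$. Cauchy–Schwarz gives

$$\sum_j16^j\sum_{|z|=j-1}\frac{(F_{z1}-F_{z0})^2}{F_\emptyset}\le4\,\mathbb E\sum_j\frac{F_{z_j}}{F_\emptyset}\min(16^jU^2,M^2).\tag{12}$$

We show that the sum inside the expectation is at most $26M^2$. We may assume $U>0$ and $M<\infty$. Let $j_0$ be the least $j\ge1$ with $4^jU\ge4M$. Since $F_{z_j}\le F_\emptyset$, the terms with $j<j_0$ are dominated by a geometric series with sum at most $18M^2$.

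The image of $[z_{j_0}]$ has diameter $\frac434^{-j_0}$, so $u_x$ lies between $2U/3$ and $4U/3$ on it. Hence for $j\ge j_0$,

$$F_{z_j}/F_\emptyset\le F_{z_j}/F_{z_{j_0}}\le4\cdot2^{-(j-j_0)}.$$

These terms contribute at most $8M^2$. Integrating (12) over $x$ completes the step.

*Step 3: perturbing many scales at once.* Fix $J\ge1$, and let $I=\{j:J/2<j\le J\}$ and $\eta_j=4^{j-J}/(2J)$. Let $\nu_z$ be the restriction of $G_0$ to the image of $[z1]$, minus its restriction to the image of $[z0]$. With independent random signs $\tau_z$, put

$$G=G_0+\sum_{j\in I}\eta_j\sum_{|z|=j-1}\tau_z\nu_z.$$

This is a probability measure, since $\sum_I\eta_j<1$. By (2) and the independence of the signs,

$$\mathbb E_\tau h^2(p_G,p_{G_0})\le\sum_{j\in I}\eta_j^216^{-j}L_j\le\frac{16^{-J}}{J^2}\sum_{j\in I}L_j.$$

On the line, $W_1(G,G_0)$ is the $L_1$ norm of the distribution function of $G-G_0$. For $|z|=j-1$, the distribution function of $\nu_z$ has $L_1$ norm $8^{-j}$. Hence $W_1(G,G_0)\le4^{-J}/4$ for all signs.

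The same distribution function equals $-2^{-j}$ on the gap between the images of $[z0]$ and $[z1]$. That gap has length $\frac234^{-j}$, and the gaps of different words are disjoint. On each gap, average over its own sign first. This gives

$$\mathbb E_\tau W_1(G,G_0)\ge\sum_{j\in I}2^{j-1}\cdot\tfrac234^{-j}\cdot2^{-j}\eta_j\ge4^{-J}/12.$$

So $W_1(G,G_0)\ge4^{-J}/24$ with probability at least $1/6$, and therefore $\Psi_f(4^{-J}/24)\le6\,\mathbb E_\tau h^2(p_G,p_{G_0})$. We conclude that

$$\sum_JJ\,16^J\,\Psi_f(4^{-J}/24)\le6\sum_jL_j\sum_{j\le J<2j}\frac1J\le6\sum_jL_j<\infty.$$

By monotonicity, $\Psi_f(t)t^{-3}\log(1/t)$ is integrable near zero. ∎

**Proof of Corollary 1.** If the inequality holds with some $\gamma\le1$, then $\Psi_f(t)\ge ct^2/\log^2(e/t)$, contrary to Theorem 1(a). If $\gamma>1$, the normal family with $w_j\propto4^{-j}(j+1)^{1-2\gamma}$ is regular. Apply Lemma 2(c), first with $r=1$ and $J=\lceil\log_2(e/h)\rceil$, and then with $r=2$ and $J\to\infty$. ∎

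### 5.2. Proofs of the rate theorems

**Proof of Lemma 4.** Let $\hat\tau$ index a measure $G_{\hat\tau}$ nearest to $\hat G$. Then $W_1(\hat G,G_\tau)\ge\delta H(\hat\tau,\tau)/(2m)$. Let $h_i^2$ be the $i$th maximum in the hypothesis. The laws of the sample under $\tau$ and $\tau^i$ are within variational distance $\sqrt{2n}\,h_i$, and these bounds average to at most $1/2$. For uniformly distributed $\tau$,

$$\mathbb EH(\hat\tau,\tau)\ge\tfrac12\sum_i(1-\sqrt{2n}\,h_i)\ge m/4.$$

Since $H\le m$, we also have $P(H\ge m/8)\ge1/8$. ∎

**Proof of Theorem 2.** Put $p=d+\kappa$. For $f\in\mathcal F_q$,

$$R_n(f)^{-p}\le C\Big(1+\sum_{j\ge0}2^{jp}\,\mathbf 1\{R_n(f)<c_02^{-j}\}\Big).$$

By (5), the indicator vanishes unless $n>2^{jd}/(4\Lambda_j)$. Since $\sum_{n>N}n^{-2}\le2/N$ for every $N>0$, Lemma 3 gives

$$\sum_nn^{-2}R_n(f)^{-p}\le C\Big(1+\sum_j2^{j\kappa}\Lambda_j\Big)<\infty.$$

As $W_r\ge W_1$, condition (6) is necessary.

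Conversely, assume (6). Let $n_j=\inf\{n:\varepsilon_n\le2^{-j}\}$ and $s_j=2^{jp}/n_j$, with $s_j=0$ if $n_j=\infty$. Then

$$\sum_js_j\le\sum_j2^{jp}\sum_{n\ge n_j}n^{-2}\le C\sum_nn^{-2}\varepsilon_n^{-p}<\infty.$$

Take the family generated by $(s_j)$ and some $\delta<p-2r$. Given $n$, choose $J$ with $2^{-J-1}<\varepsilon_n\le2^{-J}$. Then $n\ge n_J\ge2^{Jd}v_J$. The terms of the sum in Lemma 2(b) grow geometrically, and the last is at most $2^{-Jr}$. Hence $R_n(f;W_r)\le C\varepsilon_n$. ∎

**Proof of Theorem 3.** (a) The pairing used here comes from the study of transportation norms by Dilworth, Kutzarova and Ostrovskii [7]. Let $S$ be an $\varepsilon$-separated set of size $D(\varepsilon)$. Join each $y\in S$ to a nearest neighbor $z(y)\in S$, breaking ties by a fixed ordering of the unordered pairs. The resulting graph is a forest, and so is bipartite. Its larger class $A$ has $m\ge D(\varepsilon)/2$ points, and $z(y)\notin A$ for $y\in A$.

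Let $t=\min\{\varepsilon,\sqrt{D(\varepsilon)/(8n)}\}$, $\rho_y=\rho(y,z(y))$ and $\eta_y=t/(2\rho_y)\le1/2$. Define

$$G_\tau=\frac1{2m}\sum_{y\in A}\big[(1+\tau_y\eta_y)\delta_y+(1-\tau_y\eta_y)\delta_{z(y)}\big].$$

The function equal to $\tau_y\rho_y/2$ at $y\in A$, and to zero on $S\setminus A$, is 1-Lipschitz on $S$. Thus $W_1(G_\tau,G_{\tau'})\ge tH(\tau,\tau')/(4m)$. By the convexity of $h^2$ and both inequalities in (2),

$$h^2(p_{G_\tau},p_{G_{\tau^y}})\le\frac{\eta_y^2}{2m}\int\frac{(f_y-f_{z(y)})^2}{f_y+f_{z(y)}}\,d\mu\le\frac{t^2}{2m}\le\frac1{8n}.$$

Lemma 4 applies with $\delta=t/4$.

(b) We combine the exponential mechanism [14] with the telescoping sum of multilevel Monte Carlo [12]. Choose $S_0=\{\theta_0\}\subset S_1\subset\cdots$, where $S_j$ is a maximal $2^{-j}$-separated set for $j\ge1$. Put $\ell_j=\log(e|S_j|)$. Given $\theta$, let $Y_j\in S_j$ be independent, with

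$$P(Y_j=y)\propto\exp\{-2^j\ell_j\rho(\theta,y)\}.$$

Some point of $S_j$ is within $2^{-j}$ of $\theta$, so $P(\rho(\theta,Y_j)>(2+s)2^{-j})\le e^{-s}$ for $s\ge0$. Hence $\mathbb E\rho^2(\theta,Y_j)\le C4^{-j}$. The log-probabilities are $2^{j+1}\ell_j$-Lipschitz in $\theta$. Since $(\sqrt a-\sqrt b)^2\le\frac14(a\vee b)\log^2(a/b)$, the laws of $Y_j$ under $\theta$ and $\theta'$ satisfy $h^2\le4^j\ell_j^2\rho^2(\theta,\theta')$.

For $j\ge1$, let the observation be $(j,Y_j,Y_{j-1})$ with probability $w_j=4^{-j-1}\ell_j^{-2}j^{-2}$. With the remaining probability, let it be a blank symbol. Then

$$h^2(f_\theta,f_{\theta'})\le2\sum_jw_j4^j\ell_j^2\rho^2(\theta,\theta')\le\rho^2(\theta,\theta').$$

Choose $J$ with $\varepsilon\le2^{-J}<2\varepsilon$. For a 1-Lipschitz $\varphi$ with $\varphi(\theta_0)=0$, let $T_\varphi=(\varphi(Y_j)-\varphi(Y_{j-1}))/w_j$ if a level $j\le J$ is observed, and $T_\varphi=0$ otherwise. Telescoping gives $\mathbb E_GT_\varphi=\mathbb E_G\varphi(Y_J)$. Therefore

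$$\Big|\mathbb E_GT_\varphi-\int\varphi\,dG\Big|\le C2^{-J},\qquad\mathbb E_GT_\varphi^2\le CJ^3\ell_J^2.$$

All the $T_\varphi$ lie in a linear space of dimension at most $|S_J|\le D(\varepsilon)$. Expanding in an orthonormal basis of this space in $L_2(p_G)$, we find that the sample means $\bar T_\varphi$ satisfy

$$\mathbb E_G\sup_\varphi|\bar T_\varphi-\mathbb E_GT_\varphi|\le CJ^{3/2}\ell_J\sqrt{D(\varepsilon)/n}.$$

Let $\hat G$ minimize $\sup_\varphi|\bar T_\varphi-\int\varphi\,d\hat G|$ to within $\varepsilon$ over a countable dense set of measures. Kantorovich duality gives the claim. ∎

### 5.3. Proofs of auxiliary lemmas

**Proof of Lemma 1.** Put $\Delta=G-G'$ and $V_j=\frac12\|\Delta*k_j\|_1$. Begin with the two laws of $(\theta,y)$, where $y=\theta+\sum_{i\ge J}2^{-i}Z_i$ and $\theta$ is drawn from $G$ or from $G'$. We proceed through stages $j=J,J-1,\dots,0$. At the start of stage $j$ we hold two measures supported on $\|y-\theta\|\le2^{-j-1}$, whose $y$-marginals differ by $\Delta*k_j$.

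Remove from each measure a part whose $y$-marginal is the minimum of the two $y$-marginals. Couple the removed parts through their common value of $y$. This matches points $\theta,\theta'$ at distance at most $2^{-j}$. Each remainder has mass $V_j$, and their $y$-marginals still differ by $\Delta*k_j$. If $j\ge1$, add an independent copy of $2^{-(j-1)}Z_0$ to $y$ and pass to the next stage.

After stage 0, couple what remains arbitrarily. The result is a coupling of $G$ and $G'$ whose cost is at most $2^{-Jr}+\sum_{j<J}2^{-jr}V_{j+1}+d^{r/2}V_0$. ∎

**Proof of Lemma 2.** *Parts (a) and (c) for the normal family.* Let $N_j$ be the $N(0,4^{-j}I)$ density and $h_j=h(G*N_j,G'*N_j)$. Take a standard smooth dyadic partition of unity $(\zeta_i)_{i\ge0}$ in frequency, and define $e_i$ by $\tilde e_i=\tilde k\zeta_i/\tilde N_i$. The derivatives of $\zeta_i/\tilde N_i$ of each order are bounded uniformly in $i$, and $\tilde k$ is a Schwartz function. Hence $\|e_i\|_1\le C_m2^{-mi}$ for every $m$. Rescaling the identity $k=\sum_ie_i*N_i$ gives

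$$\|\Delta*k_j\|_1\le C_m\sum_{i\ge0}2^{-mi}h_{j+i}.\tag{13}$$

Adding noise decreases the Hellinger distance, so $P(\sigma\le2^{-j})h_j^2\le h^2(p_G,p_{G'})$. With $m$ large, (13) gives (a). With $m>r$, (13) and Lemma 1 give $W_r^r\le C\sum_{j\ge0}2^{-jr}h_j$. Part (c) follows from Cauchy–Schwarz, since $h_j\le1$ and $\sum w_jh_j^2\le h^2(p_G,p_{G'})$.

*Part (a) for the cosine family.* For $\omega\in\mathbb Z^d$, let $l(\omega)$ be the least $l\ge0$ with $\|\omega\|\le2^l$. The assumptions on $(v_j)$ and the decay of $\tilde k$ imply

$$\sup_\omega|\tilde k(2^{-j}\omega)|^2v_{l(\omega)}\le Cv_j,\qquad\sum_\omega|\tilde k(2^{-j}\omega)|^2v_{l(\omega)}\le C2^{jd}v_j.\tag{14}$$

The function $G*k_j$ is supported in $[-\pi,\pi]^d$, where its Fourier coefficients are $(2\pi)^{-d}\tilde k(2^{-j}\omega)\tilde G(\omega)$.

In the cosine family, $\mathbb E_G[e^{-iY}\mid l,\omega]=2^{-l-2}\tilde G(\omega)$. The conditional Hellinger distance given $(l,\omega)$ is therefore at least $c2^{-l}|\tilde\Delta(\omega)|$. It follows that $\sum_\omega|\tilde\Delta(\omega)|^2/v_{l(\omega)}\le Ch^2(p_G,p_{G'})$. Cauchy–Schwarz, Parseval's identity and (14) give (a).

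*Part (b).* Fix $\omega$ and put $l=l(\omega)$. For the normal family, let $E=\{\sigma\le2^{-l}\}$ and

$$T_\omega=\mathbf 1_E\,e^{-i\langle\omega,Y\rangle+\sigma^2\|\omega\|^2/2}/P(E).$$

For the cosine family, let $E$ be the event that $(l,\omega)$ is drawn, and let $T_\omega=\mathbf 1_E\,2^{l+2}e^{-iY}/P(E)$. In both cases $\mathbb E_GT_\omega=\tilde G(\omega)$ and $\mathbb E_G|T_\omega|^2\le Cv_l$.

Replace $\tilde G(\omega)$ by the sample mean of $T_\omega$ in the Fourier series of $G*k_j$, and call the result $\hat p_j$. By Parseval's identity and (14), on $[-\pi,\pi]^d$,

$$\mathbb E_G\|\hat p_j-G*k_j\|_1\le C(2^{jd}v_j/n)^{1/2}.\tag{15}$$

Let $\hat G$ minimize $\sum_{j\le J}2^{-jr}\|\hat p_j-\hat G*k_j\|_1$ to within $2^{-Jr}$ over a countable dense set of measures. Lemma 1, the triangle inequality and Jensen's inequality give (b). ∎

**Convolution kernels.** We finally justify Remark (ii) after Theorem 2. Replace the normal family with weights $w_j$ by

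$$f(x|\theta)=\sum_{j\ge0}w_jk_j(x-\theta-x_j),\qquad x_j=(3j,0,\dots,0).$$

The terms occupy disjoint regions as $\theta$ ranges over $\Theta$, so $j$ can be read from $x$. The translates of $b$ satisfy (3), because $b^{1/q}$ is smooth. So do those of $k$, because convolution decreases $f$-divergences. Hence $f\in\mathcal F_q$ when $\sum w_j2^{jq}<\infty$.

Since $h^2(p_G,p_{G'})=\sum_jw_jh^2(G*k_j,G'*k_j)$, parts (a) and (c) of Lemma 2 follow directly from Lemma 1 and Cauchy–Schwarz. For part (b), write $b_j=2^{jd}b(2^j\cdot)$, so that $k_j=b_j*k_{j+1}$. Summing over the observations of level $j+1$, put

$$\hat p_j(y)=\frac1{nw_{j+1}}\sum_ib_j(y-X_i+x_{j+1}).$$

This estimator is unbiased for $G*k_j$, is supported in $[-\pi,\pi]^d$, and has integrated variance at most $C2^{jd}/(nw_{j+1})$. Thus (15) holds, and the sufficiency proofs apply unchanged.
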